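# Reliability limits of data-driven decision-making under subexponential memory: the case of low-flow management

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributionally robust model for diverting streamflow with subexponential memory was recently proposed to compensate for a lack of data. We determine how reliable the cost bound of this model, or of any replacement for it, can be made. The discharge is a superposition of continuous-state branching processes with immigration (supCBI process). Its reversion speeds are Gamma distributed, its autocorrelation is of order $t^{-h}$, and its jumps are tempered stable with index $\alpha_v\in(0,1)$. The minimum discharge is unknown, and the record consists of $T$ observations with independent Gaussian gauge errors. For the low-flow problem with a quadratic diversion cost, we study the probability that the true cost of a decision exceeds its reported bound. Among all rules whose bounds converge to the optimal cost, the supremum of the polynomial decay exponents of this probability is exactly
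$$\gamma^*=h\left(1+\min\{1/2,\ h/\alpha_v\}\right).$$
The lower bound on the probability holds at every parameter value, even if all parameters except the minimum discharge are known. Every smaller exponent is attained by a screening algorithm that knows only the gauge variance and bounds on $h$ and $\alpha_v$. Consistent rules given by a fixed continuous function of finitely many sample moments and autocovariances have exponent at most $h$. In contrast, the high-flow problem admits every subexponential rate when only the minimum discharge is unknown.

## 1. Introduction

### 1.1 Background

Water abstraction policies are designed from finite discharge records, and they must protect a river during low flows that the record may represent poorly. Streamflow often has a memory that decays as a power of time. Superpositions of Ornstein–Uhlenbeck (supOU) processes (Barndorff-Nielsen, 2001) and their self-exciting extension, the supCBI processes (Yoshioka, 2022), describe this memory by mixing recession speeds.

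Yoshioka et al. (2026) combined the supCBI process with distributionally robust optimization. They identified the process, including its minimum discharge, from sample moments and autocorrelations. They then minimized a diversion cost containing a conditional value-at-risk (CVaR) under a Kullback–Leibler penalty, for both low and high flows. Their robust value is an upper bound of the optimal cost under the identified model. Since the ambiguity is meant to account for insufficient data, the natural next step is a bound that also holds, with high probability, for the river that generated the record.

The probability that such a bound fails is called the out-of-sample disappointment. For independent data, Kullback–Leibler ambiguity sets make it exponentially small in an optimal way (Van Parys et al., 2021). Subexponential rates are compatible with convergence of the bound to the true cost (Bennouna and Van Parys, 2025). The theory extends to Markov chains (Li et al., 2021) and to data satisfying a large deviation or Laplace principle (Sutter et al., 2024; Salač et al., 2025). Fang et al. (2026) derived guarantees for general data processes from concentration inequalities. These results take the concentration of a chosen statistic as their input.

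Such concentration is weak under subexponential memory. Grahovac et al. (2021) showed that large deviation probabilities of integrated supOU processes can decay as a power of time. Their result concerns one statistic, and it does not exclude a much more reliable use of the same record. Lower bounds for all estimators were obtained in a related setting by Herrera-Marín (2026), who used the confounding of slow excitation with the baseline of a Hawkes process to find the minimax error for its branching ratio. To our knowledge, the best possible disappointment has not been determined for supOU or supCBI records.

### 1.2 Objective and contribution

The objective of this paper is to determine how far the robust formulation of Yoshioka et al. (2026) can be improved as a guarantee based on data. We use the process and the quadratic cost of their applications, and we add Gaussian gauge errors of arbitrary positive variance. A decision rule may be any measurable function of the record. Hence, every identification method, divergence, and choice of the ambiguity weight is covered. For the low-flow problem with unknown minimum discharge, we obtain three results.

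1. No consistent rule has disappointment $O(T^{-\gamma})$ with $\gamma>\gamma^*$ (**Proposition 4**).
2. Every $\gamma<\gamma^*$ is attained by a consistent rule that knows the gauge variance and bounds on two shape parameters (**Proposition 6**).
3. Consistent rules given by a fixed continuous function of finitely many sample moments and autocovariances have exponent at most $h$ (**Proposition 5**).

The power law of time averages is therefore not the limit. Its exponent can be multiplied by $\gamma^*/h\le 3/2$, and by no more. The factor equals $3/2$ at both study sites of Yioshioka et al.'s case study. The obstruction is specific to low flows: if only the minimum discharge is unknown, the high-flow problem has no polynomial limit (**Proposition 7**).

The mechanism is as follows. An old flood with recession speed below $\rho$ is present with probability of order $\rho^h$, and it imitates a higher minimum discharge. It deceives a time average once $\rho$ is about $1/T$. To deceive every rule, its decline $\rho T$ over the record must also be undetectable. We show that the critical decline is $T^{-\kappa+o(1)}$ with $\kappa=\min\{1/2,h/\alpha_v\}$, which gives $\gamma^*=h(1+\kappa)$.

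The proofs borrow several classical ideas: the cluster construction of Hawkes and Oakes (1974), perturbation of jump sizes (Bismut, 1983), the combination of medians and means (Nemirovsky and Yudin, 1983), and recursive medians (Rousseeuw and Bassett, 1990).

**Section 2** introduces the process and its record. **Section 3** formulates the optimization problem and states the bounds. **Section 4** evaluates them for identified parameter values, and **Section 5** concludes. The proofs are in **Appendix A**.

## 2. Mathematical model

### 2.1 supCBI process

The following assumption is in force throughout.

***Assumption 1*** *The reversion measure $\pi$ is a Gamma distribution and the jump measure $v$ is tempered stable:*
$$\pi(\mathrm d\rho)\propto\rho^{\alpha_\pi-1}e^{-\rho/\beta_\pi}\mathrm d\rho,\qquad v(\mathrm dz)=z^{-1-\alpha_v}e^{-\beta_vz}\mathrm dz,\tag{1}$$
*with $\alpha_\pi>1$, $0<\alpha_v<1$, and $\beta_\pi,\beta_v>0$. The remaining parameters satisfy $b\ge0$, $A>0$, $B\ge0$, and $BM_1<1$, where $M_1=\int z\,v(\mathrm dz)$.*

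Here $b$ is the minimum discharge, written as $\underline X$ by Yoshioka et al. (2026). Set
$$h=\alpha_\pi-1,\qquad r=1-BM_1,\qquad \kappa=\min\left\{\frac12,\frac h{\alpha_v}\right\},\qquad\gamma^*=h(1+\kappa).\tag{2}$$

We use the cluster form of the process. A jump of size $z$ at time $t_0$ contributes $ze^{-(t-t_0)}$ for $t\ge t_0$. It triggers further jumps according to a Poisson measure with intensity $Bze^{-(t-t_0)}\mathrm dt\,v(\mathrm dz')$, and these behave in the same way independently.

Let $\mathbb Q_z$ be the law of the total contribution $\zeta$ of a jump of size $z$ at time $0$ and all its descendants, with $\zeta(t)=0$ for $t<0$. Put $\mathbb Q=\int\mathbb Q_z\,v(\mathrm dz)$. By construction,
$$\zeta(t)=ze^{-t}+\sum_j\zeta_j(t-t_j),\qquad t\ge0,\tag{3}$$
where the pairs $(t_j,\zeta_j)$ form a Poisson measure with intensity $Bze^{-t}\mathrm dt\,\mathbb Q(\mathrm d\zeta)$. This gives the branching property $\mathbb Q_{z+z'}=\mathbb Q_z*\mathbb Q_{z'}$. The process $\zeta$ is Markov, with drift $-\zeta$ and jump intensity $B\zeta\,v(\mathrm dz)$. Therefore, for $0\le t\le t'$,
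$$\zeta(t')\ge e^{-(t'-t)}\zeta(t),\qquad \mathbb E[\zeta(t)]=ze^{-rt},\qquad \mathbb E\big[\text{sum of jumps in }(t,t']\big]=(1-r)z\int_t^{t'}e^{-rs}\mathrm ds.\tag{4}$$

Let $N$ be a Poisson measure of triples $(s_i,\rho_i,\zeta_i)$ with intensity $\nu=A\,\mathrm ds\,\pi(\mathrm d\rho)\,\mathbb Q(\mathrm d\zeta)$, $s\in\mathbb R$. The stationary supCBI process is
$$X_t=b+Z_t,\qquad Z_t=\sum_i\zeta_i\big(\rho_i(t-s_i)\big).\tag{5}$$
We call each summand a *pulse*, born at $s_i$ with speed $\rho_i$. For a discrete $\pi$, grouping the pulses by speed gives the system (14)–(15) of Yoshioka et al. (2026). The case $B=0$ is the supOU process. The autocorrelation of (5) at lag $t\ge 0$ is $(1+r\beta_\pi t)^{-h}$.

### 2.2 Discharge record

The decision-maker observes $O=(O_1,\dots,O_T)$, where
$$O_k=X_k+\sigma\xi_k,\tag{6}$$
$\sigma>0$, and the $\xi_k$ are standard normal variables, independent of each other and of $N$. We write $\mathbb P_b$ when $b$ varies and the other parameters are fixed. The total variation distance between laws is $d_{\rm TV}$. The letter $C$ denotes positive constants that may depend on the model but not on $T$.

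The first result shows that small monotone trends are hidden in the record.

***Proposition 1*** *Let $\theta=1/2$ or $\kappa<\theta<1/2$. For every $T$ and $f\in\mathbb R^T$, with $f_0=0$,*
$$d_{\rm TV}(O,O+f)\le CT^\theta\sum_{k=1}^T|f_k-f_{k-1}|.\tag{7}$$

For $\theta=1/2$, the gauge errors alone hide the trend. For smaller $\theta$, it is hidden by the many small pulses. It follows that one slow pulse can imitate an increase of $b$.

***Proposition 2*** *Let $\theta$ be as in Proposition 1, and let $0\le b<b_1<b_2$. There is a constant $C$ such that, for every $T$, $\rho_0\in(0,1]$, and Borel set $S\subset\mathbb R^T$,*
$$\mathbb P_b(O\in S)\ge\frac{\rho_0^h}{C}\left(\frac1{b_2-b_1}\int_{b_1}^{b_2}\mathbb P_{b'}(O\in S)\,\mathrm db'-C\rho_0T^{1+\theta}-C\rho_0^h\right).\tag{8}$$

## 3. Optimization problem

### 3.1 Benchmark case

Write $X$ for the stationary discharge. A policy is a measurable diversion ratio $c:[0,\infty)\to[0,1]$. Fix a target $\hat c\in(0,1]$, a weight $\lambda>0$, and a level $\alpha\in(0,1)$. The low-flow objective of Yoshioka et al. (2026) is the diversion effort minus $\lambda$ times the lower CVaR of the remaining flow:
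$$J(c)=\inf_{u\ge0}\big\{-\lambda u+\mathbb E[F(X,u,c(X))]\big\},\qquad F(x,u,c)=\frac{(c-\hat c)^2}2+\frac\lambda\alpha\max\{u-(1-c)x,0\}.\tag{9}$$
Let $c_u(x)$ be the unique minimizer of $F(x,u,\cdot)$ on $[0,1]$, and let $f_u(x)$ be the minimum. Pointwise minimization gives
$$V:=\inf_cJ(c)=\inf_{u\ge0}\{-\lambda u+\mathbb E[f_u(X)]\},\qquad J(c_u)\le-\lambda u+\mathbb E[f_u(X)].\tag{10}$$
In particular, $J(c_0)\le0$ in every model.

***Proposition 3*** *Each $f_u$ is continuous and nonincreasing and vanishes at infinity. The value $V=V(b)$ is strictly decreasing in $b$.*

The robust value of Yoshioka et al. (2026), with ambiguity weight $\mu>0$, is
$$W=\inf_{u\ge0,\,c}\left\{-\lambda u+\mu\ln\mathbb E\left[e^{F(X,u,c(X))/\mu}\right]\right\}.\tag{11}$$
Jensen's inequality and the choice $(u,c)=(b,0)$ show that
$$V\le W\le\hat c^2/2-\lambda b.\tag{12}$$

### 3.2 Data-driven case

***Definition 1*** *A rule assigns to each record, measurably, a policy $c_T$ and a real number $W_T$ called its certificate. Its disappointment is*
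$$D_T=\mathbb P\big(J(c_T)>W_T\big),\tag{13}$$
*where $J$ is evaluated under the true stationary law. The rule is consistent at a model if $W_T\to V$ in probability under that model.*

Identifying a model and solving (11), with $\mu$ possibly depending on the record, is one such rule.

### 3.3 Lower bounds

The first main result applies to every rule.

***Proposition 4*** *Fix all parameters except the minimum discharge; the rule may depend on them. Let $0\le b<b_1<b_2$, and set*
$$\Pi_T=\frac1{b_2-b_1}\int_{b_1}^{b_2}\mathbb P_{b'}\big(W_T<V(b)\big)\,\mathrm db'.$$

*(a) Suppose that $\liminf_T\Pi_T>0$, which holds if the rule is consistent at every $b'\in[b_1,b_2]$. Then*
$$\liminf_{T\to\infty}T^\gamma D_T(b)>0\quad\text{for every }\gamma>\gamma^*.\tag{14}$$
*If $\alpha_v\le2h$, this also holds for $\gamma=\gamma^*=3h/2$.*

*(b) If $D_T(b)=O(T^{-\gamma})$ for some $\gamma>\gamma^*$, then $\Pi_T\to0$.*

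***Remark 1*** A faster rate cannot be bought with moderate conservatism. Suppose that an exponent above $\gamma^*$ is required at the single model $b=0$. By (b), on average over any interval of minimum discharges, the certificate falls below $V(0)$ only with vanishing probability. However, $V(0)$ can be certified with no record at all: by (10) and Proposition 3, the optimal policy $c_u$ for $b=0$ costs at most $V(0)$ for every $b'\ge0$. The loss $V(0)-V(b')$ is unbounded by (12). For the same reason, (14) applies to a rule that converges at every $b'$ to the robust value (11) with any fixed $\mu$.

Rules that ignore small uniform changes of the record obey a stronger bound.

***Proposition 5*** *Let $0\le b<b'$. Suppose that, for some $\delta>0$,*
$$\mathbb P_{b'}\big(W_T(O+f)<V(b)\text{ for all }\|f\|_\infty\le\delta\big)\to1.\tag{15}$$
*Then $\liminf_TT^hD_T(b)>0$.*

Condition (15) holds if $W_T$ is a fixed continuous function of finitely many sample moments and autocovariances, and its limit at $b'$ is below $V(b)$. Indeed, these statistics converge by the ergodic theorem, and a perturbation of size $\delta\le1$ changes them by at most $C\delta$ with probability tending to one. This covers consistent rules of that form. It also covers those converging to (11), by taking $b'$ large.

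### 3.4 Screening algorithm

To exceed the exponent $h$, a rule must notice a very small recession across the record. Our rule compares the levels of several blocks and issues a nontrivial certificate only if they agree closely. It has tuning constants
$$0<p\le1,\qquad0<\theta<\theta_1<1/2.\tag{16}$$
For a block length $L$, write $I_j=((2j-1)L,2jL]$. Consecutive blocks are separated by gaps of length $L$.

**Level statistic.** Let $q$ be the least integer greater than $2/p$. Let $m$ be a large integer depending only on $p$ and $\theta_1$, specified in the proof of Lemma A.2. Put $K=2m(2q-1)$. We define a statistic $\Lambda_n$ of $K^n$ consecutive observations recursively, with $\Lambda_0$ the observation itself.

To compute $\Lambda_{n+1}$, apply $\Lambda_n$ to the blocks $I_1,\dots,I_{m(2q-1)}$ of length $L=K^n$. Divide the results into $m$ fixed groups of size $2q-1$, and average the $m$ group medians. Each $\Lambda_n$ is nondecreasing in every coordinate and commutes with adding a constant. Hence it is 1-Lipschitz in the maximum norm.

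**Correction for gauge errors.** For $l\in\mathbb N$ and $u\in\mathcal U_l=\{0,1/l,2/l,\dots,l\}$, fix a bounded Lipschitz function $\phi_{u,l}$ such that
$$\sup_{x\ge0}\big|\mathbb E[\phi_{u,l}(x+\sigma\xi_1)]-f_u(x)\big|\le1/l.\tag{17}$$
To obtain one, extend $f_u$ to a continuous function on $\mathbb R$ vanishing at infinity. Approximate it uniformly by a real function whose Fourier transform is smooth and compactly supported. Then divide that transform by the Gaussian characteristic function.

***Algorithm 1***

***Step 0*** *Set $M=\lceil(\ln T)^2\rceil$. Let $L=K^n$ be the largest power of $K$ with $2ML\le T$, and set $\omega=L^{-\theta}$. Let $l$ be the largest integer such that $l^2+1$ and the maximum norms and Lipschitz constants of all $\phi_{u,l}$, $u\in\mathcal U_l$, are at most $\ln T$. If $T$ is too small for these choices, output $(c_0,0)$.*

***Step 1*** *Compute the level $\Lambda^{(j)}=\Lambda_n(O|_{I_j})$ for $1\le j\le M$. If two levels differ by more than $4\omega$, output $(c_0,0)$.*

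***Step 2*** *Otherwise, output*
$$W_T=\min_{u\in\mathcal U_l}\left\{-\lambda u+\max_{1\le j\le M}\frac1L\sum_{k\in I_j}\phi_{u,l}(O_k)\right\}+\frac3l\tag{18}$$
*and $c_T=c_u$ for the smallest minimizing $u$.*

The second main result is the matching upper bound.

***Proposition 6*** *At every model with $\alpha_v<p$ and $h\ge p\theta_1$, Algorithm 1 is consistent and*
$$D_T\le T^{-h(1+\theta)+o(1)}.\tag{19}$$
*Consequently, given $h$, $\alpha_v$, $\sigma$, and $\gamma<\gamma^*$, one rule is consistent and has $D_T=O(T^{-\gamma})$ for all values of $b,A,B,\beta_\pi,\beta_v$ in Assumption 1.*

***Remark 2*** With $p=1$, the same rule works at all models with $h\ge1/2$, and it knows only $\sigma$. Its exponent approaches $\gamma^*=3h/2$ as $\theta\uparrow1/2$. In this range, knowing the other parameters does not improve the optimal exponent.

### 3.5 High-flow case

For $\eta>0$, $\beta\in(0,1)$, and $\hat c\in[0,1]$, the high-flow objective is
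$$J(c)=\inf_{w\ge0}\left\{\eta w+\mathbb E\left[\frac{(c(X)-\hat c)^2}2+\frac\eta{1-\beta}\max\{(1-c(X))X-w,0\}\right]\right\}.\tag{20}$$

***Proposition 7*** *Consider (20), and suppose that all parameters except $b$ are known. For every positive sequence $a_T=o(T)$, there is a rule that is consistent at every $b\ge0$ and satisfies $\sup_bD_T(b)\le e^{-a_T}$ for all large $T$.*

A slow pulse can only make the river look wetter than it is. This error is conservative for floods but dangerous for low flows.

## 4. Applications

### 4.1 Identified parameter values

**Table 1** evaluates the exponents at the values identified for the Hii River by Yoshioka et al. (2026, Table B.2). Case 1 is their hydropower site, where the low-flow problem was posed. Case 2 is their flood diversion site, and its column refers to a low-flow problem posed at the same location. Both have $BM_1\approx0.40$ and $h>1/2$.

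**Table 1.** Exponents of the disappointment in the low-flow problem.

| | Case 1 | Case 2 |
|---|---|---|
| $\alpha_\pi$ | 1.82 | 2.09 |
| $\alpha_v$ | 0.852 | 0.803 |
| Upper limit $h$ for rules satisfying (15) | 0.82 | 1.09 |
| Optimal exponent $\gamma^*$ | 1.23 | 1.635 |

In Case 1, a tenfold reduction of $T^{-h}$ requires a record about 17 times longer. A tenfold reduction of $T^{-\gamma^*}$ requires one about 6.5 times longer. These figures describe asymptotic slopes; we have not evaluated the constants for the actual records.

### 4.2 Identical optimization problems with different reliability

The stationary law of (5) depends on $A$ and $\pi$ only through $A\int\rho^{-1}\pi(\mathrm d\rho)=A/(\beta_\pi h)$. Vary $h$ while keeping this ratio, $b$, $B$, and $v$ fixed. The probability density, the robust value (11), and its optimal policy then remain unchanged for every $\mu$. Meanwhile, $\gamma^*$ runs through all of $(0,\infty)$. It equals $h+h^2/\alpha_v$ for $h\le\alpha_v/2$, and $3h/2$ thereafter. Thus the attainable reliability cannot be read from the stationary density, which is the only feature of the process that enters (11).

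## 5. Conclusion

We determined the optimal decay exponent of the disappointment for consistent low-flow decisions based on a noisy supCBI record with unknown minimum discharge. No choice of ambiguity model improves on $\gamma^*$. Screening the record for slow recession attains every smaller exponent, and hence outperforms rules that depend continuously on finitely many sample moments and autocovariances.

Several questions remain. We have not decided whether $D_T=O(T^{-\gamma^*})$ is attainable. Our general lower bound requires $\sigma>0$, and error-free records may have a different exponent. Finally, the guarantee for Algorithm 1 is asymptotic at each fixed model, and a version calibrated for realistic record lengths would be useful.

## Appendices

### Appendix A: Proofs of propositions and lemmas

Let $U_t$ be the sum at time $t$ of the pulses born at or before time $0$. Define a measure on $(0,\infty)$ by
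$$G(\mathrm dy)=\int\mathbb Q(\mathrm d\zeta)\int_0^\infty\mathbb I(\zeta(t)\in\mathrm dy)\,\mathrm dt.$$

***Lemma A.1***

*(a) If $\alpha_v<p\le1$ and $L\ge1$, then $\mathbb E[\sup_{t\ge L}U_t^p]\le CL^{-h}$.*

*(b) If $\rho_0\le1/T$, the sum $Z^{\rm slow}$ of all pulses with speed below $\rho_0$ satisfies $\mathbb E[\sup_{0\le t\le T}Z_t^{\rm slow}]\le C\rho_0^h$.*

*(c) We have $\int y\,G(\mathrm dy)=M_1/r$ and $G(\mathrm dy)\ge y^{-1}v((y,\infty))\,\mathrm dy$.*

***Proof of Lemma A.1***

(a) The supremum of $\zeta$ after time $t$ is at most $\zeta(t)$ plus the later jumps. By (4), its mean under $\mathbb Q_z$ is at most $ze^{-rt}/r$. In particular, $\zeta(t)\to0$ almost surely. Subadditivity of $x^p$ and Jensen's inequality give
$$\mathbb E\Big[\sup_{t\ge L}U_t^p\Big]\le\frac A{r^p}\int z^pv(\mathrm dz)\int\pi(\mathrm d\rho)\int_L^\infty e^{-pr\rho t}\mathrm dt\le C\int_0^\infty\rho^{h-1}e^{-pr\rho L}\mathrm d\rho=CL^{-h}.$$

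(b) Bound the supremum by the value at $0$ plus the upward jumps in $(0,T]$, including births. Their means are $AM_1r^{-1}\int_0^{\rho_0}\rho^{-1}\pi(\mathrm d\rho)$ and $TAM_1r^{-1}\pi((0,\rho_0))$. Both are at most $C\rho_0^h$.

(c) The identity follows from (4). For a continuous $\varphi\ge0$ with compact support in $(0,\infty)$, put $\Phi(y)=\int_0^y\varphi(x)x^{-1}\mathrm dx$. The path $\zeta$ has drift $-\zeta$ and only upward jumps, so
$$\Phi(\zeta(t))\ge\Phi(z)-\int_0^t\varphi(\zeta(s))\,\mathrm ds.$$
Letting $t\to\infty$ and integrating over $\mathbb Q$ gives $\int\varphi\,\mathrm dG\ge\int\Phi\,\mathrm dv$, which is the inequality. □

***Proof of Proposition 1***

*Step 1: A seminorm.* Write $\Delta_A(f)=d_{\rm TV}(O,O+f)$, displaying the parameter $A$. Sequences on $\mathbb Z$ are restricted to $\{1,\dots,T\}$ in this expression. The function $\Delta_A$ is even, subadditive, and independent of $b$. Conditioning on $Z$ gives $\Delta_A(f)\le\|f\|_2/\sigma$. Hence $\Delta_A$ is continuous on $\mathbb R^T$, and
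$$\|f\|_A=\sup_{t>0}\Delta_A(tf)/t$$
is a seminorm that dominates it.

Call $\theta\in(0,1/2]$ *admissible* if, for every $A>0$, there is a constant $C$ such that $\|\mathbb I_I\|_A\le C|I|^\theta$ for all $T$ and all finite intervals $I\subset\mathbb Z$. The value $1/2$ is admissible. Writing $f$ as a sum of step functions shows that admissibility implies (7). It therefore suffices to prove that the infimum $\theta_*$ of the admissible exponents is at most $h/\alpha_v$.

For a summable sequence $f$, put $\operatorname{var}(f)=\sum_{k\in\mathbb Z}|f_k-f_{k-1}|$. If $\theta$ is admissible, then
$$\|f\|_A\le C\operatorname{var}(f)^{1-\theta}\|f\|_1^\theta.\tag{21}$$
Indeed, for $f\ge0$, write $f=\int_0^\infty\mathbb I_{\{f>y\}}\mathrm dy$. If $\{f>y\}$ consists of $n(y)$ maximal intervals of total length $\ell(y)$, its indicator has seminorm at most $Cn(y)^{1-\theta}\ell(y)^\theta$. Since $\int n=\operatorname{var}(f)/2$ and $\int\ell=\|f\|_1$, Hölder's inequality gives (21). For general $f$, treat the positive and negative parts separately.

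*Step 2: Enlarging one pulse.* Fix an admissible $\theta$, a number $\varepsilon\in(0,1)$, integers $L\ge1$ and $s_0$, and $t>0$. The constants below do not depend on $L$, $s_0$, or $t$. Split $N$ into independent Poisson measures $N'$ and $N''$, each with parameter $A/2$. Consider the pulses of $N'$ with
$$s\in[s_0,s_0+L^{1-\varepsilon}],\qquad\rho\in[L^{-1},L^{-1}+L^{-1-\varepsilon}].$$
Their initial sizes form a Poisson measure with intensity $m_Lv(\mathrm dz)$, where $m_L\ge C^{-1}L^{-h-2\varepsilon}$. Let $z_1>z_2$ be the two largest sizes, which exist because $v$ has infinite mass. Let $(s,\rho)$ be the birth time and speed of the largest pulse.

Given $(s,\rho)$ and all other pulses, $z_1$ has the law $v$ restricted to $(z_2,\infty)$ and normalized. Its density is decreasing. It is at most $C(1+1/z_2)$, as is seen by integrating $v$ over $[z_2,z_2+\min\{z_2,1\}]$. Shifting $z_1$ by $t$ therefore changes this conditional law by at most $Ct(1+1/z_2)$ in total variation. For $z\le1$,
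$$\mathbb P(z_2<z)\le2\exp\big(-m_Lv((z,\infty))/2\big)\le2\exp\big(-m_Lz^{-\alpha_v}/C\big),$$
so $\mathbb E[1/z_2]\le1+Cm_L^{-1/\alpha_v}$.

By the branching property, shifting $z_1$ by $t$ is the same in law as adding $g_k=\zeta(\rho(k-s))$ to the record, with an independent $\zeta\sim\mathbb Q_t$. Hence
$$d_{\rm TV}(O,O+g)\le CtL^{(h+2\varepsilon)/\alpha_v}.\tag{22}$$

*Step 3: Making the addition deterministic.* Put $e_{s,\rho}(k)=e^{-\rho(k-s)}\mathbb I(k\ge s)$. Conditioning on $N'$ and $\zeta$ leaves $N''$ and the gauge errors random, so
$$d_{\rm TV}(O+g,\ O+te_{s_0,1/L})\le\mathbb E\big[\Delta_{A/2}(g-te_{s_0,1/L})\big].\tag{23}$$
By (3), $g=te_{s,\rho}+\sum_jg^{(j)}$, where the $g^{(j)}$ are pulses of speed $\rho$ whose initial sizes have intensity $Bt\,v(\mathrm dz)$.

The sequence $e_{s,\rho}-e_{s_0,1/L}$ has variation at most $4$. It has at most $L^{1-\varepsilon}+1$ nonzero terms with $k<s$, each bounded by $1$. For $k\ge s$, its absolute value is at most $L^{-\varepsilon}(1+(k-s)/L)e^{-(k-s)/L}$. Its $\ell^1$ norm is thus at most $CL^{1-\varepsilon}$. By (21), this difference contributes at most $CtL^{\theta(1-\varepsilon)}$ to (23).

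By (4), a pulse $g^{(j)}$ of initial size $z$ has mean variation at most $2z/r$ and mean $\ell^1$ norm at most $CzL$. By (21) and Hölder's inequality, the mean of $\Delta_{A/2}(g^{(j)})$ is at most $\min\{1,CzL^\theta\}$. Continuity makes $\Delta_{A/2}$ countably subadditive, so these pulses together contribute at most
$$Bt\int\min\{1,CzL^\theta\}\,v(\mathrm dz)\le CtL^{\theta\alpha_v}.$$
Combining these estimates with (22) gives
$$\|e_{s_0,1/L}\|_A\le CL^{\theta'},\qquad\theta'=\max\left\{\frac{h+2\varepsilon}{\alpha_v},\ \theta(1-\varepsilon),\ \theta\alpha_v\right\}.\tag{24}$$

*Step 4: Iteration.* Every finitely supported sequence satisfies
$$f=\sum_j(f_j-e^{-1/L}f_{j-1})\,e_{j,1/L}.$$
If $f$ is the indicator of an interval of length $L$, the absolute values of these coefficients sum to at most $3$. Thus $\theta'$ is admissible whenever $\theta'\le1/2$.

Suppose that $\theta_*>h/\alpha_v$. Choose $\varepsilon$ with $(h+2\varepsilon)/\alpha_v<\theta_*$, and then an admissible $\theta$ sufficiently close to $\theta_*$. Since $\alpha_v<1$, (24) gives $\theta'<\theta_*$, a contradiction. □

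***Proof of Proposition 2***

Put $y_i=b_i-b$. Let $\mathcal A$ be the set of pulses born at or before $0$ whose speed is below $\rho_0$ and whose height $y$ at time $0$ belongs to $[y_1,y_2]$. Under $\nu$ restricted to $s\le0$, the pair $(\rho,y)$ has the measure $A\rho^{-1}\pi(\mathrm d\rho)G(\mathrm dy)$. Lemma A.1(c) gives
$$C^{-1}\rho_0^h\le\nu(\mathcal A)\le C\rho_0^h,\qquad G(\mathrm dy)\ge C^{-1}\mathrm dy\ \text{ on }[y_1,y_2].\tag{25}$$
Given $(\rho,y)$, the Markov property shows that the pulse continues as $g(t)=\zeta(\rho t)$ with $\zeta\sim\mathbb Q_y$. By (4),
$$\mathbb E\big[\text{variation of }g\text{ on }[0,T]\ \big|\ \rho,y\big]\le2y\rho T.\tag{26}$$

The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that $\mathbb E\sum_{x\in N}H(x,N)=\int\mathbb E[H(x,N+\delta_x)]\,\nu(\mathrm dx)$ for measurable $H\ge0$. It yields
$$\mathbb P_b(O\in S)\ge\mathbb P_b(O\in S,\ N(\mathcal A)=1)=\int_{\mathcal A}\mathbb P_b\big(O+g\in S,\ N(\mathcal A)=0\big)\,\nu(\mathrm dg).\tag{27}$$
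The integrand is at least $\mathbb P_{b+y}(O\in S)-\Delta_A(g-y)-\nu(\mathcal A)$. By (7) and (26), its average given $(\rho,y)$ is at least
$$\max\big\{0,\ \mathbb P_{b+y}(O\in S)-C\rho_0T^{1+\theta}-C\rho_0^h\big\}.$$
Integrating over $(\rho,y)$ and using the lower bound on $G$ in (25) gives (8). □

***Proof of Proposition 3***

Continuity and monotonicity of $f_u$ are inherited from $F$. For $x>u$, the choice $c=\min\{\hat c,1-u/x\}$ shows that $f_u(x)\to0$ as $x\to\infty$.

Suppose that $x>0$ and $f_u(x)>0$. Then $u>(1-\hat c)x$. Lowering $c$ slightly from $\hat c$ decreases $F$, while raising it increases $F$. Hence $c:=c_u(x)<\hat c$. For $x'>x$, define $c'>c$ by $(1-c')x'=(1-c)x$. At $x'$, the ratio $\min\{c',\hat c\}$ has strictly smaller effort and no larger shortage. Thus $f_u(x')<f_u(x)$.

The function minimized in (10) is continuous in $u$ and is at least $\lambda(\alpha^{-1}-1)u-\lambda\mathbb E[X]/\alpha$. It therefore has a minimizer $u$. Suppose that $f_u(X)=0$ almost surely, so that $u\le(1-\hat c)X$. Since $X>0$ almost surely, the choice $c=\hat c-\varepsilon/X$ for small $\varepsilon$ shows that $f_{u+\varepsilon}(X)/\varepsilon\to0$ almost surely. This ratio is at most $\lambda/\alpha$, so $\mathbb E[f_{u+\varepsilon}(X)]=o(\varepsilon)$. This contradicts the optimality of $u$.

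Hence $\mathbb P(f_u(X)>0)>0$. For $y>0$, we conclude that $V(b+y)\le-\lambda u+\mathbb E[f_u(X+y)]<V(b)$. □

***Proof of Proposition 4***

Let $S=\{W_T<V(b)\}$. Under $\mathbb P_b$, every policy costs at least $V(b)$, so $D_T(b)\ge\mathbb P_b(O\in S)$. Take $\theta$ as in Proposition 1 and $\rho_0=\varepsilon T^{-1-\theta}$ with $\varepsilon\in(0,1)$. Then (8) gives
$$T^{h(1+\theta)}D_T(b)\ge C^{-1}\varepsilon^h\big(\Pi_T-C\varepsilon-o(1)\big),\tag{28}$$
with $C$ independent of $\varepsilon$. For $\gamma>\gamma^*$, we can choose $\theta$ with $h(1+\theta)<\gamma$.

For (a), take $\varepsilon$ small in (28). The statement for $\gamma=3h/2$ follows from $\theta=1/2$. If the rule is consistent on $[b_1,b_2]$, then $\Pi_T\to1$ by Proposition 3 and dominated convergence.

For (b), the left-hand side of (28) tends to zero. Hence $\limsup_T\Pi_T\le C\varepsilon$ for every $\varepsilon$. □

***Proof of Proposition 5***

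Use (27) with $S=\{W_T<V(b)\}$ and $\rho_0=\varepsilon/T$. Choose $0<y_1<y_2$ such that $|b+y-b'|\le\delta/2$ on $[y_1,y_2]$. If $\varepsilon$ is small, (26) shows that $\sup_{[0,T]}|g-y|\le\delta/2$ with conditional probability at least $1/2$.

For such $g$, the record $O+g$ is within $\delta$ of $O+b'-b$, whose law is that of the record under $\mathbb P_{b'}$. By (15), the integrand in (27) is then $1-o(1)$, uniformly in $g$. Hence $D_T(b)\ge(1/2-o(1))\nu(\mathcal A)$, and (25) completes the proof. □

For the upper bound, we separate recent pulses from old ones. Call $((2j-2)L,2jL]$ *window* $j$; its second half is the block $I_j$. Let $U^{(j)}$ be the sum of the pulses born at or before $(2j-2)L$, and define the local record $O^{(j)}=(O-U^{(j)})|_{I_j}$. It depends only on the pulses born in window $j$ and on the gauge errors in $I_j$. The local records are therefore independent and identically distributed. Lemma A.1(a) gives
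$$\mathbb E\Big[\sup_{I_j}\big(U^{(j)}\big)^p\Big]\le CL^{-h}.\tag{29}$$

***Lemma A.2*** *If $\alpha_v<p$ and $h\ge p\theta_1$, there are constants $a_n$, depending on the model, such that*
$$\mathbb E\big|\Lambda_n(O_1,\dots,O_{K^n})-a_n\big|^p\le CK^{-np\theta_1}.$$

***Proof of Lemma A.2***

Suppose that $\mathbb E|Y-a|^p\le E$. The median of $2q-1$ independent copies of $Y$ differs from $a$ by more than $x$ with probability at most $2^{2q-1}(E/x^p)^q$. Since $pq>2$, its variance is at most $C_p^2E^{2/p}$, where $C_p$ depends only on $p$. The average of $m$ independent medians therefore has a $p$th absolute central moment at most $(C_p/\sqrt m)^pE$. Since $\theta_1<1/2$ and $K=2m(2q-1)$, we can choose $m$ such that
$$(C_p/\sqrt m)^p\le\tfrac12K^{-p\theta_1}.$$

Let $E_n=\min_a\mathbb E|\Lambda_n-a|^p$, and take $L=K^n$. By the Lipschitz property, (29), and subadditivity of $x^p$, the corresponding quantity for a local record is at most $E_n+CL^{-h}$. Apply the preceding estimate to the independent variables $\Lambda_n(O^{(j)})$. Then restore the old pulses using (29) once more. This gives
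$$E_{n+1}\le\tfrac12K^{-p\theta_1}\big(E_n+CL^{-h}\big)+CKL^{-h}.$$
As $h\ge p\theta_1$, the sequence $x_n=K^{np\theta_1}E_n$ satisfies $x_{n+1}\le x_n/2+C$. It is therefore bounded. □

The next lemma shows that self-excitation cannot reliably conceal the recession of old pulses. Fix an even integer $k_0$ with $rk_0\ge3$. Let $\mathcal F_t$ be generated by the birth times and speeds of the pulses in $U$ and by their paths up to time $t$.

***Lemma A.3*** *Let $t\ge0$ and $L,\omega',\varepsilon>0$ with $16\omega'\le\varepsilon$. Set $\rho_0=16\omega'/(\varepsilon L)$, $I=(t,t+L]$, and $I'=I+k_0L$. Let $U^{\rm fast}$ be the part of $U$ with speeds at least $\rho_0$. Then*
$$\mathbb P\Big(\inf_IU\le\sup_{I'}U+\omega',\ \ \sup_{I'}U^{\rm fast}\ge\frac\varepsilon2\ \Big|\ \mathcal F_t\Big)\le1-\frac1{2k_0}.\tag{30}$$

***Proof of Lemma A.3***

All probabilities and means are conditional on $\mathcal F_t$. Let $y_i$ be the height of pulse $i$ at time $t$, and put $x_i=e^{-\rho_iL}$. Let $H_i$ be the supremum of that pulse over the closure of $I'$. It is at most the height at the left endpoint plus the jumps in $I'$. By (4),
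$$\inf_IU\ge\sum_iy_ix_i,\qquad H_i\ge y_ix_i^{k_0},\qquad\mathbb E[H_i]\le y_ix_i^{rk_0}(1+\rho_iL)\le y_ix_i^2.$$
Set $R=\sum_iy_i(x_i-x_i^2)$ and $R'=\sum_iy_i(x_i-x_i^{k_0})$, so that $R\le R'\le k_0R$.

Suppose first that $R\ge2\omega'$. The variable $\sum_i(H_i-y_ix_i^{k_0})$ is nonnegative and has mean at most $R'-R$. The first inequality in (30) forces it to be at least $R'-R/2$. By Markov's inequality, this has probability at most
$$\frac{R'-R}{R'-R/2}\le1-\frac1{2k_0}.$$

Suppose instead that $R<2\omega'$. Since $\rho_0L\le1$,
$$\mathbb E\Big[\sup_{I'}U^{\rm fast}\Big]\le\sum_{\rho_i\ge\rho_0}y_ix_i\le\frac R{1-e^{-\rho_0L}}\le\frac{4\omega'}{\rho_0L}=\frac\varepsilon4.$$
The second inequality in (30) then has probability at most $1/2$. □

***Proof of Proposition 6***

Throughout, $T$ is large. We have $L=T^{1-o(1)}$, $l\to\infty$, and $l\le\sqrt{\ln T}$.

*Step 1: Good windows.* Call window $j$ *good* if the following conditions hold.

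- (G1) $|\Lambda_n(O^{(j)})-a_n|\le\omega$.
- (G2) For each $u\in\mathcal U_l$, the average of $\phi_{u,l}$ over $O^{(j)}$ is within $1/l$ of $\mathbb E[\phi_{u,l}(O_1)]$.
- (G3) The pulses born in window $j$ sum to at most $\omega$ at all times $t\ge(2j+1)L$.

Different windows are good independently. By Lemmas A.1(a) and A.2 and Markov's inequality, (G1) or (G3) fails with probability at most $CL^{-p(\theta_1-\theta)}$.

For (G2), let $\phi$ have maximum norm and Lipschitz constant at most $1$, and extend (6) to all integers. For $k\ge1$, the variable $O_k-U_k$ is independent of $O_0$. Therefore,
$$|\operatorname{Cov}(\phi(O_0),\phi(O_k))|\le4\,\mathbb E[\min\{1,U_k\}]\le Ck^{-h}.$$
The average of $\phi(O_k)$ over a block thus has variance at most $CL^{-\min\{h,1/2\}}$. By (29), replacing $O$ by $O^{(j)}$ changes this average by at most $CL^{-h}$ in mean absolute value. Rescaling $\phi_{u,l}$ and taking a union over $u$ cost only powers of $\ln T$. Hence, for some $\delta>0$,
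$$\mathbb P(\text{window }j\text{ is not good})\le T^{-\delta}.\tag{31}$$

*Step 2: Consistency.* By (29) and (31), with probability tending to one, all $M$ windows are good and $\sup_{I_j}U^{(j)}\le\omega$ for all $j$. Then $|\Lambda^{(j)}-a_n|\le2\omega$, so the algorithm reaches its Step 2. By (17) and (G2), every block average in (18) is within $2/l+\omega\ln T$ of $\mathbb E[f_u(X)]$. The function minimized in (10) is continuous in $u$, so its minimum over $\mathcal U_l$ tends to $V$. Hence $W_T\to V$ in probability.

*Step 3: Consequences of disappointment.* Put $\varepsilon=(\ln T)^{-2}$. The output $(c_0,0)$ is never disappointing. Suppose that the algorithm reaches its Step 2 and that some good window has $\sup_{I_j}U^{(j)}\le2\varepsilon$. For every $u\in\mathcal U_l$, the average over that block is then at least
$$\mathbb E[f_u(X)]-2/l-2\varepsilon\ln T\ge\mathbb E[f_u(X)]-3/l.$$
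By (10), $J(c_T)\le W_T$. Disappointment therefore implies that
$$\text{all levels agree within }4\omega,\quad\text{and}\quad\sup_{I_j}U^{(j)}>2\varepsilon\ \text{ for every good }j.\tag{32}$$

Fix an integer $n_0>h(1+\theta)/\delta$. By independence, the probability that at least $n_0$ windows are not good is at most
$$(MT^{-\delta})^{n_0}=o\big(T^{-h(1+\theta)}\big).\tag{33}$$
Choose in advance $n_0$ disjoint runs of $M'=\lfloor M/n_0\rfloor$ consecutive windows. Outside the event in (33), one run consists entirely of good windows. It suffices to bound the probability that a given run is entirely good and (32) holds.

Move the time origin to the start of this run, and number its windows $1,\dots,M'$. By (G3), $0\le U^{(j)}-U\le M\omega$ on $I_j$. By (G1) and the monotonicity of $\Lambda_n$,
$$a_n-\omega+\inf_{I_j}U\le\Lambda^{(j)}\le a_n+(M+1)\omega+\sup_{I_j}U.$$
Put $\omega'=(M+6)\omega$, which is at most $\varepsilon/16$ for large $T$. Then (32) implies
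$$\inf_{I_j}U\le\sup_{I_{j'}}U+\omega',\qquad\sup_{I_{j'}}U>\varepsilon\qquad(1\le j,j'\le M').\tag{34}$$
This event involves only $U$, and we bound its unconditional probability.

*Step 4: Slow and fast pulses.* Let $\rho_0=16\omega'/(\varepsilon L)=T^{-1-\theta+o(1)}$. Lemma A.1(b) gives
$$\mathbb P\Big(\sup_{[0,T]}Z^{\rm slow}>\varepsilon/2\Big)\le C\rho_0^h/\varepsilon=T^{-h(1+\theta)+o(1)}.\tag{35}$$
Outside this event, (34) implies the event in (30) for each pair $(I_j,I_{j+k_0/2})$ with $j=1+ik_0$ and $0\le i<\lfloor M'/k_0\rfloor$. Each pair ends before the next begins. Successive conditioning in Lemma A.3 bounds the probability that all these events occur by
$$\left(1-\frac1{2k_0}\right)^{\lfloor M'/k_0\rfloor}\le e^{-(\ln T)^2/C}.\tag{36}$$
Adding (33) to the bounds (35) and (36) for the $n_0$ runs proves (19).

Finally, given $\gamma<\gamma^*$, take $p$ slightly above $\alpha_v$. Then choose $0<\theta<\theta_1<\min\{1/2,h/p\}$ with $h(1+\theta)>\gamma$. □

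***Proof of Proposition 7***

The pointwise minimum over $c$ of the integrand in (20) is nondecreasing and $\eta/(1-\beta)$-Lipschitz in the discharge. The infimum over $w$ is attained by continuity and the growth of $\eta w$. Hence $V(b)$ is continuous. Moreover, the pointwise minimizing policy for $b'$ costs at most $V(b')$ under every $b\le b'$.

For $\varepsilon>0$, let $\bar b_T$ be the smallest nonnegative multiple of $1/T$ that is at least $T^{-1}\sum_kO_k-\mathbb E[Z_0]+\varepsilon$. Output the above policy for $\bar b_T$ and the certificate $V(\bar b_T)$. Disappointment requires $\bar b_T<b$, and hence
$$\frac1T\sum_{k=1}^T(Z_k+\sigma\xi_k)<\mathbb E[Z_0]-\varepsilon.\tag{37}$$

Let $Z_k'$ be the minimum of $n$ and the sum at time $k$ of the pulses born in $(k-n,k]$. Then $Z_k'\le Z_k$, and $\mathbb E[Z_k']\ge\mathbb E[Z_0]-\varepsilon/3$ for a large fixed integer $n$. Within each residue class modulo $n$, the variables $Z_k'$ are bounded and independent. Hoeffding's inequality for each class and the Gaussian tail bound show that (37) has probability at most $C_\varepsilon e^{-T/C_\varepsilon}$, independently of $b$.

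Let $\varepsilon=\varepsilon_T$ tend to zero so slowly that this bound is at most $e^{-a_T}$ for all large $T$. The sample mean converges in probability because the autocorrelation tends to zero. Hence $\bar b_T\to b$ in probability, and continuity of $V$ gives consistency. □
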